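\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumptions}
\newcommand{\R}{\mathbb R}
\newcommand{\bs}{{\bar s}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title[A rule of signs for equilibrium distributions]{Equilibrium Distributions of Vintage Capital:\\ A Rule of Signs for Existence and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal steady states, or equilibrium distributions, of a firm that invests in capital goods of all ages, with a finite maximal age and a positive discount rate. Faggian, Gozzi and Kort obtained existence, uniqueness and a formula for one output, smooth concave revenue and strongly convex costs, leaving aside the constraint that capital be nonnegative. Here capital yields $n$ outputs, each with its own productivity profile over ages and its own finite concave revenue. Costs are additive over ages and may include pointwise constraints on capital and investment.

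We prove that there is exactly one equilibrium distribution, for all such revenues and all proper, lower semicontinuous, coercive and strictly convex costs, if and only if the profiles obey a \emph{rule of signs}: for no $k$ does a linear combination of $k$ of them change sign $k$ times. The rule does not involve the discount rate, and no smoothness is needed. When it holds and revenues are strictly concave, there is at most one equilibrium output vector even if costs are not convex. When it fails, at every positive discount rate there are linear-quadratic data for which the problem with nonnegative capital has a continuum of equilibrium distributions. For strictly convex investment costs that allow a strictly positive stock, we also give a formula for the constrained equilibrium, in terms of the solution of $n$ scalar inclusions.

\medskip
\noindent\textit{Key words}: Vintage capital; Equilibrium distributions; State constraints; Multi-product firm; Descartes systems.

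\medskip
\noindent\textit{Journal of Economic Literature}: C61, C62, E22
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The long run predictions of an investment model rest on its steady states, and they are unambiguous only when there is just one. With vintage capital a steady state is a function of age, called an equilibrium distribution. Concavity of the problem does not settle how many there are. Investors value a vintage by the \emph{discounted} sum of its outputs over ages, whereas in a steady state the market absorbs the \emph{plain} sum. Hence the stationarity conditions are not, in general, those of a static concave program.

Faggian, Gozzi and Kort \cite{FGK} showed that, with a single output, the equilibrium distribution is determined by one scalar equation, which is monotone when productivity is nonnegative (Theorem 5.5 and Remark 5.6 there).\footnote{Statements of \cite{FGK} are numbered as in the arXiv version of May 2019.} They require the revenue and the conjugates of the costs to have Lipschitz derivatives. Nonnegativity of capital is only checked afterwards. To exclude further stationary solutions of the closed loop equation, they also need a differentiable value function (Theorem 4.10 there).

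We remove these restrictions, and we determine how far existence and uniqueness extend when the same capital serves $n$ markets. Throughout, the maximal age is finite, the discount rate is positive, revenue is a sum of finite concave functions of the single outputs, and costs are additive over ages. The answer depends only on the productivity profiles $\alpha_1,\dots,\alpha_n$, through the following rule of signs:
\begin{equation}\tag{S}\label{S}
\text{\emph{for no $k\ge1$ does a linear combination of $k$ profiles change sign $k$ times.}}
\end{equation}
For one output, \eqref{S} says that productivity does not change sign. For two positive continuous profiles, it says that their ratio is monotone in age. It holds for any number of products that become obsolete at different exponential rates.

In the theoretical part (Sections \ref{sec:model}--\ref{sec:eq}) we prove the following.
\begin{itemize}
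\item[(a)] Rule \eqref{S} is necessary and sufficient for the existence of exactly one equilibrium distribution for all revenues and all strictly convex costs satisfying Assumptions \ref{ass2}. Pointwise convex constraints on states and controls are allowed (Theorem \ref{main}, our main result).
\item[(b)] Under \eqref{S}, with costs that need be neither convex nor continuous, any two equilibria can exchange their supporting prices. There is then at most one equilibrium price vector if revenues are differentiable, and at most one output vector if they are strictly concave (Corollary \ref{cor}).
\item[(c)] If \eqref{S} fails, then at each positive discount rate some linear-quadratic problem with nonnegative capital has a whole segment of equilibrium distributions (Theorem \ref{main}).
\end{itemize}
In the applied part (Sections \ref{sec:app} and \ref{sec:sens}) we obtain:
\begin{itemize}
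\item[(d)] a formula that replaces that of \cite{FGK} when the constraint $K\ge0$ binds, for strictly convex investment costs allowing a strictly positive stock (Theorem \ref{formula});
\item[(e)] the effect of a rise in demand under \eqref{S}, and that of a rise in productivity for one output and strictly convex costs, without specifying functional forms.
\end{itemize}
Our results concern stationary optimal paths. We make no claim on the convergence of other optimal paths, nor on the abstract Hilbert space problem also studied in \cite{FGK}.

Section \ref{sec:model} describes the model. Section \ref{sec:frame} introduces the problem of a single vintage and the rule of signs. Section \ref{sec:eq} states the results on equilibrium points, which Sections \ref{sec:app} and \ref{sec:sens} apply. The longer proofs are in three appendices.

\subsection{Literature Review}

On the economic side, the model with investment in old vintages goes back to Barucci and Gozzi \cite{BG}, whose revenue is linear. Feichtinger, Hartl, Kort and Veliov \cite{FHKV} introduced market power. Equilibrium points for general concave revenue were studied by Faggian \cite{Fa} and then in \cite{FGK}, which is the closest work and the strongest we know for this model. All these papers have one output.

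In discounted growth models with finitely many goods, Sutherland \cite{Su} found multiple steady states and Brock \cite{Br} gave sufficient conditions for uniqueness. Mitra and Nishimura \cite{MN} review that theory, including price support and existence by fixed points. Describing a steady state through the problem of one cohort is familiar from forestry; see \cite{FFF}. We add a condition on the technology alone that is both necessary and sufficient.

On the mathematical side, several tools are borrowed. Rule \eqref{S} is a weak form of the property defining Descartes systems \cite{KS}, and its link with determinants is due to Gantmacher and Krein \cite{GK}; see also \cite{Ka}. Exchanging two paths between their crossings is the classical argument behind monotone comparative statics \cite{To}. Lemma \ref{signs} is a standard fact on elementary vectors and oriented matroids \cite{Ro}. Comparing the signs of the minors of two matrices in order to get uniqueness is the method of \cite{MFR} and its predecessors for chemical reaction networks. Proposition \ref{supply} is a set-valued version of the $P_0$ property \cite{MR}, and our a priori bound on prices adapts an argument of Facchinei and Kanzow \cite{FK}. Appendix \ref{appA} uses diffuse perturbations as in \cite{LY}. Formula \eqref{Fplus} is a relative of the min--max formulas of isotonic regression \cite{BBBB}.

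The new steps are two. We combine the exchange argument with \eqref{S} to compare discounted and undiscounted outputs, and we construct multiple equilibria from an arbitrary violation of \eqref{S}.

\section{The vintage capital model with several outputs}\label{sec:model}

Fix a maximal age $0<\bs<+\infty$, a depreciation rate $\mu\ge0$ and a discount rate $\lambda>0$. The stock $K(\tau,s)$ of age $s$ at time $\tau$ obeys
\begin{equation}\label{pde}
\partial_\tau K+\partial_sK+\mu K=u_1(\tau,s),\qquad K(\tau,0)=u_0(\tau),\qquad K(0,s)=x(s),
\end{equation}
with $x\in L^1(0,\bs)$. The equation is solved along characteristics. A measurable control $u=(u_0,u_1)$ is \emph{admissible} if
\[
\int_0^\infty e^{-\lambda\tau}\big(|u_0(\tau)|+\|u_1(\tau,\cdot)\|_{L^1}\big)\,d\tau<+\infty .
\]
In that case $e^{-\lambda\tau}\|K(\tau,\cdot)\|_{L^1}$ is integrable too.

Given profiles $\alpha=(\alpha_1,\dots,\alpha_n)\in L^\infty(0,\bs;\R^n)$, outputs and revenue are
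\[
Q(y)=\int_0^\bs\alpha(s)y(s)\,ds\in\R^n,\qquad R(Q)=\sum_{j=1}^nR_j(Q_j).
\]
The firm maximizes, over admissible controls,
\begin{equation}\label{payoff}
\mathcal I(x;u)=\int_0^\infty e^{-\lambda\tau}\Big[R\big(Q(K(\tau,\cdot))\big)-C_0(u_0(\tau))-\int_0^\bs c_1\big(s,K(\tau,s),u_1(\tau,s)\big)ds\Big]d\tau .
\end{equation}

\subsection{Revenues and costs}

The following assumptions are always in force.

\begin{ass}\label{ass1}
Each $R_j:\R\to\R$ is concave. The functions $C_0$ and $c_1$ are Borel, with values in $(-\infty,+\infty]$. Moreover $C_0$ is bounded below, and $c_1(s,K,u)\ge-g(s)$ for some $g\in L^1(0,\bs)$.
\end{ass}

Since $R$ has an affine majorant, \eqref{payoff} is well defined in $[-\infty,+\infty)$. Infinite costs encode constraints, such as nonnegative capital, capacity limits or irreversibility. Fixed costs and indivisibilities are allowed. The next assumptions are used only where stated.

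\begin{ass}\label{ass2}
$C_0$ and $c_1(s,\cdot,\cdot)$ are convex and lower semicontinuous. For some $a>0$, $p>1$, $g_0\in\R$ and $g\in L^1(0,\bs)$,
\[
C_0(u)\ge a|u|^p-g_0,\qquad c_1(s,K,u)\ge a|u|^p-g(s).
\]
Finally, $C_0(y(0))+\int_0^\bs c_1(s,y,y'+\mu y)\,ds<+\infty$ for some absolutely continuous $y$.
\end{ass}

The basic example is that of \emph{linear-quadratic data with nonnegative capital}:
\begin{equation}\label{lq}
\begin{gathered}
R_j(Q_j)=b_jQ_j-a_jQ_j^2,\qquad C_0(u)=\beta_0u^2+q_0u,\\
c_1(s,K,u)=\begin{cases}\beta_1(s)u^2+q_1(s)u,&K\ge0,\\ +\infty,&K<0.\end{cases}
\end{gathered}
\end{equation}
Here all coefficients are positive, $\beta_1$ is continuous on $[0,\bs]$, and $q_1$ is bounded and Borel.

\section{The theoretical framework}\label{sec:frame}

\subsection{Notation}

We write $\partial R$ for the superdifferential of $R$ and $R'(Q;\xi)$ for its derivative at $Q$ in the direction $\xi$. We set $a^-=\max\{-a,0\}$. The sign of a number is $-$, $0$ or $+$, and signs of vectors are taken entrywise. For intervals, $I<I'$ means that $I$ lies to the left of $I'$.

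\subsection{The problem of a single vintage}

A \emph{plan} is an absolutely continuous function $y$ on $[0,\bs]$. It describes the stock of one vintage over its life. Its cost, its output and its net cost at prices $\eta\in\R^n$, all discounted to the date of birth, are
\begin{gather*}
\Phi(y)=C_0(y(0))+\int_0^\bs e^{-\lambda s}c_1(s,y,y'+\mu y)\,ds,\\
Q^\lambda(y)=\int_0^\bs e^{-\lambda s}\alpha(s)y(s)\,ds,\qquad
\Phi_\eta(y)=\Phi(y)-\eta\cdot Q^\lambda(y).
\end{gather*}
Let $X(\eta)$ be the set of plans of finite cost that minimize $\Phi_\eta$.

We call the costs \emph{strictly convex} if Assumptions \ref{ass2} hold and $\Phi$ is strictly convex on its domain. The latter is true when $C_0$ is strictly convex on its domain and $c_1(s,\cdot,\cdot)$ is a strictly convex function of $u$ plus a convex function of $(K,u)$. This covers \eqref{lq}, and the costs of \cite{FGK} with or without the constraint $K\ge0$.

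\begin{lemma}\label{plans}
Under Assumptions \ref{ass2}, the correspondence $\eta\mapsto Q(X(\eta))$ has nonempty convex values, is bounded on bounded sets, and has closed graph. For strictly convex costs, $X(\eta)$ is a singleton.
\end{lemma}

\begin{proof}
The map $y\mapsto(y(0),y'+\mu y)$ is an isomorphism of $W^{1,p}$ onto $\R\times L^p$. Hence $\Phi(y)\ge a'\|y\|_{W^{1,p}}^p-a''$ with $a'>0$. By Fatou's lemma and convexity, $\Phi$ is weakly lower semicontinuous on $W^{1,p}$. So $X(\eta)$ is nonempty and convex, and it is bounded in $W^{1,p}$ uniformly for bounded $\eta$. If $\eta^m\to\eta$ and $x^m\in X(\eta^m)$, every weak limit point of $(x^m)$ lies in $X(\eta)$. This gives the closed graph. The last claim is clear.
\end{proof}

The next lemma needs no convexity.

\begin{lemma}\label{exchange}
Let $x\in X(\eta)$, $y\in X(\eta')$ and $\delta=x-y$. Let $I$ be a connected component of $\{s\in[0,\bs]:\delta(s)\ne0\}$, and put $\delta_I=\delta\mathbf 1_I$. Then
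\[
(\eta-\eta')\cdot Q^\lambda(\delta_I)\ge0 ,
\]
with strict inequality if $X(\eta)$ is a singleton.
\end{lemma}

\begin{proof}
The function $\delta$ vanishes at every endpoint of $I$ not belonging to $I$, so $\delta_I$ is absolutely continuous. The plans $x-\delta_I$ and $y+\delta_I$ arise by exchanging $x$ and $y$ on $I$. Their costs therefore add up to $\Phi(x)+\Phi(y)$, and
\[
(\eta-\eta')\cdot Q^\lambda(\delta_I)=[\Phi_\eta(x-\delta_I)-\Phi_\eta(x)]+[\Phi_{\eta'}(y+\delta_I)-\Phi_{\eta'}(y)].
\]
Both brackets are nonnegative. The first is positive if $X(\eta)=\{x\}$.
\end{proof}

\subsection{The rule of signs}

Let $\Lambda\subset(0,\bs)$ be the set of common Lebesgue points of the profiles. It has full measure, and it is all of $(0,\bs)$ for continuous profiles.

\begin{defi}
A linear combination $\psi$ of profiles \emph{changes sign $k$ times} if there are $t_0<\dots<t_k$ in $\Lambda$ with $\psi(t_{i-1})\psi(t_i)<0$ for $i=1,\dots,k$. Rule \eqref{S} holds if, for every nonempty $J\subset\{1,\dots,n\}$, no combination $\sum_{j\in J}w_j\alpha_j$ changes sign $|J|$ times.
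\end{defi}

Here are some examples, in which $\alpha_0\ge0$ is continuous.
\begin{itemize}
\item[(A)] One nonnegative profile satisfies \eqref{S}.
\item[(B)] Two profiles that are continuous and positive on $(0,\bs)$ satisfy \eqref{S} exactly when $\alpha_2/\alpha_1$ crosses no level twice, that is, when it is monotone. So \eqref{S} fails if middle-aged machines have a comparative advantage in one product.
\item[(C)] The profiles $\alpha_j=\alpha_0e^{-\gamma_js}$ satisfy \eqref{S}, since a nonzero sum of $k$ real exponentials has at most $k-1$ zeros.
\item[(D)] The profiles $\alpha_j=\alpha_0\mathbf 1_{[0,s_j]}$, for which product $j$ needs machines younger than $s_j$, satisfy \eqref{S}. Indeed a combination of $k$ of them is $\alpha_0$ times a step function with at most $k$ nonzero steps.
\end{itemize}

We use the following theorem of Gantmacher and Krein (\cite[Chapter V]{GK}; see \cite[Theorem 1.1(i)]{Ka}). \emph{The nonzero maximal minors of a real $k\times N$ matrix of rank $k$ all have the same sign if and only if every vector in its row space has at most $k-1$ sign changes, zeros being ignored.}

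\begin{lemma}\label{GK}
If no combination of $(\alpha_j)_{j\in J}$ changes sign $k=|J|$ times, then $\det(\alpha_j(s_i))_{j\in J,\,i\le k}$ does not take both positive and negative values on the set of $s_1<\dots<s_k$ in $\Lambda$.
\end{lemma}

\begin{proof}
If two $k$-tuples give opposite signs, apply the quoted theorem to the matrix of the values of these profiles on the union of the two tuples.
\end{proof}

\section{Equilibrium points}\label{sec:eq}

\subsection{Supporting prices}\label{ss:support}

\begin{defi}
An \emph{equilibrium distribution} is a plan $x$ of finite cost such that the constant control $(x(0),\,x'+\mu x)$, which keeps $K(\tau,\cdot)\equiv x$, is optimal at $x$. An \emph{equilibrium pair} is a couple $(x,\eta)$ with
\begin{equation}\label{pair}
x\in X(\eta),\qquad \eta\in\partial R(Q(x)).
\end{equation}
\end{defi}

The two notions play the roles of the CLE- and MP-equilibrium points of \cite{FGK}. They agree without convexity of costs or regularity of the value function.

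\begin{theo}\label{support}
Under Assumptions \ref{ass1}, a plan $x$ is an equilibrium distribution if and only if $(x,\eta)$ is an equilibrium pair for some $\eta\in\R^n$.
\end{theo}

The proof is in Appendix \ref{appA}.

\subsection{Existence and uniqueness}\label{ss:main}

The discounted supply $Q^\lambda(X(\eta))$ is always monotone in $\eta$. However, \eqref{pair} involves the stationary supply $Q(X(\eta))$, which need not be monotone even under \eqref{S} (Remark \ref{joint}). The next proposition gives a weaker property, which suffices.

\begin{prop}\label{supply}
Assume \eqref{S}. Let $x\in X(\eta)$ and $y\in X(\eta')$ satisfy
\[
(\eta_j-\eta_j')\big(Q_j(x)-Q_j(y)\big)\le0,\qquad j=1,\dots,n .
\]
Then all these products vanish, $x\in X(\eta')$ and $y\in X(\eta)$.
\end{prop}

\begin{theo}\label{main}
Fix $0<\bs<+\infty$, $\lambda>0$, $\mu\ge0$ and $\alpha\in L^\infty(0,\bs;\R^n)$. Let revenues and costs range over those satisfying Assumptions \ref{ass1}. The following are equivalent.
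\begin{itemize}
\item[$(i)$] The profiles obey the rule of signs \eqref{S}.
\item[$(ii)$] For all revenues and all strictly convex costs, there is exactly one equilibrium distribution.
\item[$(iii)$] For all revenues and all costs, convex or not, if $(x,\eta)$ and $(y,\eta')$ are equilibrium pairs then so is $(x,\eta')$.
\item[$(iv)$] For all revenues and all costs satisfying Assumptions \ref{ass2}, there is at least one equilibrium distribution.
\item[$(v)$] For no data of the form \eqref{lq} does the set of equilibrium distributions contain a nondegenerate segment.
\end{itemize}
\end{theo}

Both results are proved in Appendix \ref{appB}. Example (A) gives the existence and uniqueness statement of \cite{FGK} for $\lambda>0$ and nonnegative productivity, now with state constraints and nonsmooth data.

\begin{cor}\label{cor}
Assume \eqref{S} and Assumptions \ref{ass1}. If $R_j$ is differentiable, all equilibrium pairs have the same price $\eta_j$. If $R_j$ is strictly concave, they all have the same output $Q_j$.
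\end{cor}

\begin{proof}
By $(iii)$, for two pairs $(x,\eta)$ and $(y,\eta')$, both $\eta_j$ and $\eta_j'$ lie in $\partial R_j(Q_j(x))\cap\partial R_j(Q_j(y))$.
\end{proof}

\begin{rem}\label{joint}
The assumption of separate markets cannot be dropped. If the profiles span a space of dimension at least two, some combination $w\cdot\alpha$ changes sign. Apply the proof of Theorem \ref{main} to this single profile. It gives a strictly concave revenue of the variable $w\cdot Q$, which is a concave function of $Q$, and a segment of equilibria along which $w\cdot Q$ varies. Any two of them satisfy $(\eta-\eta')\cdot(Q(x)-Q(y))<0$. So for these costs the stationary supply is not monotone, whether or not $\alpha$ obeys \eqref{S}.
\end{rem}

\begin{rem}
Existence can fail for nonconvex costs. Let $n=1$ and $\alpha\equiv1$, and let $0$ and $e^{-\mu s}$ be the only plans of finite cost, both costless. Take $R(Q)=-(Q-Q^0)^2$ with $0<Q^0<Q(e^{-\mu s})$. At the price generated by either plan, the other plan is strictly better.

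Note also that our counterexample to $(iv)$, unlike the one to $(v)$, allows negative stocks. In both, the revenues and costs depend on $\lambda$.
\end{rem}

\section{Application to investment with nonnegative capital}\label{sec:app}

We now impose the constraint $K\ge0$ on costs that otherwise depend only on investment.

\begin{ass}\label{ass3}
Assumptions \ref{ass2} hold, with $c_1(s,K,u)=c(s,u)$ for $K\ge0$ and $c_1=+\infty$ for $K<0$. The functions $C_0$ and $c(s,\cdot)$ are strictly convex on their domains. Some plan of finite cost is strictly positive on $[0,\bs]$.
\end{ass}

The last requirement holds as soon as a positive $u_0$ together with $u_1=0$ has finite cost. This is so for the quadratic, bounded-control and power costs of \cite{FGK}.

Let $\varphi_0(\zeta)$ be the maximizer of $\zeta u-C_0(u)$. For a.e.\ $s>0$, let $\varphi_s(\zeta)$ be the maximizer of $\zeta u-c(s,u)$. These are the derivatives of the convex conjugates, and they are nondecreasing in $\zeta$. As in \cite{FGK}, set
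\[
\bar\alpha(s)=\int_s^\bs e^{-(\lambda+\mu)(\sigma-s)}\alpha(\sigma)\,d\sigma .
\]
For $\eta\in\R^n$ and $r\ge0$ define
\begin{gather}
G_r(s)=\varphi_0\big(\eta\cdot\bar\alpha(0)+r\big)+\int_0^se^{\mu\sigma}\varphi_\sigma\big(\eta\cdot\bar\alpha(\sigma)+re^{(\lambda+\mu)\sigma}\big)\,d\sigma,\notag\\
F^+(\eta)[s]=e^{-\mu s}\,\min_{r\ge0}\Big\{G_r(s)+\max_{\sigma\in[0,\bs]}G_r(\sigma)^-\Big\}.\label{Fplus}
\end{gather}

\begin{theo}\label{formula}
Under Assumptions \ref{ass3}, the minimum in \eqref{Fplus} is attained and $X(\eta)=\{F^+(\eta)\}$. Hence the equilibrium distributions are exactly the functions $F^+(\eta)$ with
\[
\eta_j\in\partial R_j\Big(\int_0^\bs\alpha_j(s)F^+(\eta)[s]\,ds\Big),\qquad j=1,\dots,n .
\]
If \eqref{S} holds, there is exactly one such function.
\end{theo}

The proof is in Appendix \ref{appC}. The formula requires no prior knowledge of the ages at which the stock vanishes.

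\begin{rem}
For $n=1$, the function $F(\eta)$ of \cite[Theorem 5.5]{FGK} is $e^{-\mu s}G_0$. If it is nonnegative, the minimum in \eqref{Fplus} is attained at $r=0$ and $F^+(\eta)=F(\eta)$. The correction is needed in ordinary cases. With quadratic costs, $F(\eta)[0]=(\eta\bar\alpha(0)-q_0)/(2\beta_0)$. With the logarithmic revenue of \cite{FGK} one has $0<\eta\le1$. So for $\alpha\ge0$ the unconstrained formula gives a negative stock of new machines whenever $q_0>\bar\alpha(0)$.
\end{rem}

\section{Sensitivity analysis}\label{sec:sens}

\subsection{Demand}

\begin{prop}
Assume \eqref{S}. Consider two problems that differ only in the revenue of market $j$, with $R_j,\tilde R_j$ differentiable and $\tilde R_j'>R_j'$ everywhere. If $(x,\eta)$ and $(\tilde x,\tilde\eta)$ are respective equilibrium pairs, then $\tilde\eta_j\ge\eta_j$ and $Q_j(\tilde x)\ge Q_j(x)$.
\end{prop}

\begin{proof}
For $i\ne j$, concavity gives $(\tilde\eta_i-\eta_i)(Q_i(\tilde x)-Q_i(x))\le0$. By Proposition \ref{supply}, the product for $i=j$ cannot be negative. If the claim failed, both its factors would therefore be nonpositive. But $Q_j(\tilde x)\le Q_j(x)$ implies $\tilde\eta_j>R_j'(Q_j(\tilde x))\ge\eta_j$.
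\end{proof}

\subsection{Productivity}

Let $n=1$ and $\alpha\ge0$, let $R$ be differentiable, and let the costs be strictly convex. For $\theta>0$, let $x_\theta$ be the equilibrium distribution for the profile $\theta\alpha$. Its output is $Y_\theta=\theta Q(x_\theta)$, where $Q$, like $X$ below, still refers to $\alpha$.

\begin{prop}\label{prod}
On the set of $\theta$ with $Y_\theta>0$ and $R'(Y_\theta)>0$, the output $Y_\theta$ is strictly increasing. For $\theta,\theta'$ in this set,
\[
Y_\theta R'(Y_\theta)\le Y_{\theta'}R'(Y_{\theta'})\quad\Longrightarrow\quad x_\theta(s)\le x_{\theta'}(s)\ \text{ for all } s .
\]
\end{prop}

\begin{proof}
Identify $X(\xi)$ with its only element. If $\xi>\xi'$, the strict inequality in Lemma \ref{exchange} excludes any interval on which $X(\xi)<X(\xi')$. So $X$ is pointwise nondecreasing.

By Theorem \ref{support}, $x_\theta=X(\xi_\theta)$ with $\xi_\theta=\theta R'(Y_\theta)$. If $\theta'>\theta$ and $Y_{\theta'}\le Y_\theta$, then $\xi_{\theta'}>\xi_\theta$. This gives $Y_{\theta'}>Y_\theta$, a contradiction. Finally,
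\[
Y_\theta R'(Y_\theta)=\xi_\theta\,Q(X(\xi_\theta)),
\]
and $\xi\,Q(X(\xi))$ is strictly increasing where both factors are positive. Hence the assumed inequality gives $\xi_\theta\le\xi_{\theta'}$.
\end{proof}

For $R(Y)=bY-aY^2$, the stock is thus nondecreasing in productivity until output reaches $b/(4a)$, and nonincreasing afterwards. This extends the pattern of \cite[Proposition 6.2]{FGK} to all strictly convex costs, with a turning point in output that does not depend on them.

For $R(Y)=b(\nu+Y)^\gamma+\text{const}$ on $Y\ge0$, with $b,\nu>0$ and $0<\gamma<1$, the function $YR'(Y)$ is increasing. So the stock never falls as productivity rises.\footnote{This disagrees with Proposition 6.4 in the May 2019 version of \cite{FGK}. In the notation used there, differentiating $\eta(\theta+\eta f\alpha^2)^{1-\gamma}=b\gamma$ gives $\frac\alpha\eta\frac{\partial\eta}{\partial\alpha}=-\frac{2(1-\gamma)\eta f\alpha^2}{\theta+(2-\gamma)\eta f\alpha^2}>-1$. Hence the stock, which is proportional to $\eta\alpha$, is increasing, as Proposition \ref{prod} predicts.}

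\appendix

\section{Proofs of Subsection \ref{ss:support}}\label{appA}

\noindent\textbf{Proof of Theorem \ref{support}.} Write $\bar u=(x(0),x'+\mu x)$.

\smallskip
\emph{Claim 1. If $(x,\eta)$ is an equilibrium pair, then $\bar u$ is optimal at $x$.}

Let $u$ be admissible with $\mathcal I(x;u)>-\infty$. Its discounted costs are then integrable. Extend $K$ and $u$ to $\tau<0$ by $x$ and $\bar u$. For a.e.\ birth date $v>-\bs$, the function $y_v(s)=K(v+s,s)$ is a plan, with $y_v(0)=u_0(v)$ and $y_v'(s)+\mu y_v(s)=u_1(v+s,s)$.

Use the inequality $R(Q(K))-R(Q(x))\le\eta\cdot Q(K-x)$, and then Fubini's theorem with $\tau=v+s$. Since all differences vanish for $\tau<0$, we get
\[
\mathcal I(x;u)-\mathcal I(x;\bar u)\le-\int_{-\bs}^\infty e^{-\lambda v}\big[\Phi_\eta(y_v)-\Phi_\eta(x)\big]dv\le0 .
\]

\smallskip
From now on let $x$ be an equilibrium distribution. Let $\mathcal C\subset\R^n\times\R$ be the convex hull of the points $(Q^\lambda(y-x),\Phi(y)-\Phi(x))$, where $y$ ranges over the plans of finite cost.

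\smallskip
\emph{Claim 2. $R'(Q(x);\xi)\le\Delta$ for all $(\xi,\Delta)\in\mathcal C$.}

Let $(\xi,\Delta)$ come from plans $y_1,\dots,y_N$ with weights $\theta_i\ge0$, $\sum\theta_i=1$. Put $d_i=\alpha\,(y_i-x)$, extended by zero outside $[0,\bs]$, and $d=\sum\theta_id_i$. Fix $T>\bs$ and $0<\varepsilon\le e^{-\lambda T}$.

Divide $[0,T]$ into $m$ equal cells. In each cell $H$ choose disjoint intervals of lengths $\varepsilon\theta_i\int_He^{\lambda v}dv$, $i=1,\dots,N$. Let $E_i^m$ be the union of the $i$-th intervals. As $m\to\infty$, $\mathbf 1_{E_i^m}\to\varepsilon\theta_ie^{\lambda v}$ weakly$^*$ in $L^\infty(0,T)$.

Let the vintages born in $E_i^m$ follow the plan $y_i$, and let all others follow $x$. This defines an admissible control. It changes the total discounted cost by
\[
\sum_i\big(\Phi(y_i)-\Phi(x)\big)\int_{E_i^m}e^{-\lambda v}dv\ \longrightarrow\ \varepsilon T\Delta .
\]
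It changes the output at time $\tau$ by
\[
\sum_i\int_{E_i^m}d_i(\tau-v)\,dv\ \longrightarrow\ \varepsilon e^{\lambda\tau}\xi_T(\tau),\qquad \xi_T(\tau)=\int_{\tau-T}^\tau e^{-\lambda s}d(s)\,ds .
\]
The changes of output are uniformly bounded and vanish for $\tau>T+\bs$. Optimality of $\bar u$ and dominated convergence give
\[
\int_0^{T+\bs}e^{-\lambda\tau}\Big[R\big(Q(x)+\varepsilon e^{\lambda\tau}\xi_T(\tau)\big)-R(Q(x))\Big]d\tau\le\varepsilon T\Delta .
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$. As $R$ is locally Lipschitz,
\[
\int_0^{T+\bs}R'\big(Q(x);\xi_T(\tau)\big)\,d\tau\le T\Delta .
\]
Now $\xi_T=\xi$ on $[\bs,T]$, and $|\xi_T|\le\|d\|_{L^1}$ everywhere. Dividing by $T$ and letting $T\to\infty$ proves the claim.

\smallskip
\emph{Claim 3. Some $\eta$ satisfies \eqref{pair}.}

By Claim 2, the open convex cone $O=\{(\xi,\Delta):\Delta<R'(Q(x);\xi)\}$ is disjoint from $\mathcal C$, and $0\in\mathcal C$. So there is $(\eta,\gamma)\ne0$ such that $\gamma\Delta-\eta\cdot\xi$ is nonpositive on $O$ and nonnegative on $\mathcal C$. Since $(0,-1)\in O$ and $O$ projects onto $\R^n$, we have $\gamma>0$, and we may take $\gamma=1$. The inequality on $O$ gives $R'(Q(x);\xi)\le\eta\cdot\xi$ for all $\xi$, that is, $\eta\in\partial R(Q(x))$. The inequality on $\mathcal C$ gives $x\in X(\eta)$. \hfill$\Box$

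\section{Proofs of Subsection \ref{ss:main}}\label{appB}

The first lemma is classical (see \cite{Ro}). We include its short proof.

\begin{lemma}\label{signs}
Let $A,B$ be real $n\times m$ matrices whose corresponding minors, of all orders, have the same sign. For each $v\in\R^m$ there is $v'\in\R^m$ such that $v'$ has the sign of $v$ and $Bv'$ has the sign of $Av$.
\end{lemma}

\begin{proof}
The matrices $\hat A=[A,-\Id]$ and $\hat B=[B,-\Id]$ have rank $n$, and their corresponding maximal minors have the same sign. We must show that each $z\in\ker\hat A$ has the sign of some vector of $\ker\hat B$. We use induction on the size of the support of $z$, the case $z=0$ being trivial.

Suppose first that no nonzero vector of $\ker\hat A$ has support strictly contained in that of $z$. Pick $i$ with $z_i\ne0$. The other columns in the support are independent, and column $i$ lies in their span. Complete them to a basis of $\R^n$ with further columns of $\hat A$. For $l$ in this basis, Cramer's rule expresses $z_l/z_i$ as a ratio of maximal minors, up to a sign depending only on the indices. The same formulas for $\hat B$ give the required vector.

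Otherwise take a nonzero $e\in\ker\hat A$ with strictly smaller support. Changing its sign if needed, assume $e_iz_i>0$ for some $i$. Put $z^1=z-te$ with $t=\min\{z_i/e_i:e_iz_i>0\}$. Then $z^1\ne0$, its support is smaller than that of $z$, and its nonzero entries have the signs of those of $z$. Repeating this with $z^1$ in place of $e$ gives $z^2=z-t'z^1$, with $t'>0$ and the same properties. By induction, $z^1$ and $z^2$ have counterparts in $\ker\hat B$. Their sum has the sign of $z=t'z^1+z^2$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{supply}.} Put $w=\eta-\eta'$ and $\delta=x-y$. We may assume $\delta\not\equiv0$. Fix a component $I_*$ of $\{\delta\ne0\}$.

\smallskip
\emph{Step 1: reduction to finitely many components.} There are at most countably many components $I$, and $Q(\delta)=\sum_IQ(\delta_I)$ converges absolutely. Let $\Gamma$ be the cone of finite nonnegative combinations of the $Q(\delta_I)$. Then $Q(\delta)$ lies in the relative interior of $\Gamma$. Otherwise some linear form would be nonnegative on $\Gamma$, not identically zero on it, and zero at $Q(\delta)$. It would then vanish on every term of the series, which is absurd.

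Hence $Q(\delta)-tQ(\delta_{I_*})\in\Gamma$ for small $t>0$. So there are components $I_1<\dots<I_m$, including $I_*$, such that
\[
Q(\delta)=\sum_{i=1}^mv_iQ(\delta_{I_i}),\qquad v_i>0 .
\]

\emph{Step 2: discounting preserves the signs of minors.} Let $A$ and $B$ have columns $Q(\delta_{I_i})$ and $Q^\lambda(\delta_{I_i})$, respectively. By multilinearity, the minor of $A$ with rows $J$ and columns $i_1<\dots<i_k$ is
\[
\int_{I_{i_1}\times\dots\times I_{i_k}}\det\big(\alpha_j(s_l)\big)_{j\in J,\,l\le k}\ \delta(s_1)\cdots\delta(s_k)\,ds_1\cdots ds_k .
\]
The corresponding minor of $B$ has the additional positive factor $e^{-\lambda(s_1+\dots+s_k)}$ under the integral. By Lemma \ref{GK}, and because $\delta$ has constant sign on each component, the integrand is a.e.\ nonnegative or a.e.\ nonpositive. So the two minors have the same sign, and in particular they vanish together.

\smallskip
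\emph{Step 3: conclusion.} Lemma \ref{signs} gives $v'$ with positive entries such that $Bv'$ has the sign of $Av=Q(\delta)$. Consider the identity
\[
\sum_{i=1}^mv_i'\;w\cdot Q^\lambda(\delta_{I_i})=\sum_{j=1}^nw_j(Bv')_j .
\]
Every term on the left is nonnegative by Lemma \ref{exchange}. Every term on the right is nonpositive by hypothesis. So all terms vanish. Thus $w_jQ_j(\delta)=0$ for all $j$, and $w\cdot Q^\lambda(\delta_{I_*})=0$. Since $I_*$ was arbitrary,
\[
0=w\cdot Q^\lambda(\delta)=[\Phi_\eta(y)-\Phi_\eta(x)]+[\Phi_{\eta'}(x)-\Phi_{\eta'}(y)].
\]
Both brackets are nonnegative, hence zero. \hfill$\Box$

\medskip
The next lemma shows that, when \eqref{S} fails, any positive discount rate reverses the sign of some minor.

\begin{lemma}\label{reverse}
If \eqref{S} fails, there are a set $J$ of $k\ge1$ indices and open intervals $I_1<\dots<I_k$, with disjoint closures contained in $(0,\bs)$, such that $\det A\,\det B<0$, where
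\[
A=\Big(\int_{I_i}e^{-\mu s}\alpha_j\,ds\Big)_{j\in J,\,i\le k},\qquad B=\Big(\int_{I_i}e^{-(\lambda+\mu)s}\alpha_j\,ds\Big)_{j\in J,\,i\le k}.
\]
\end{lemma}

\begin{proof}
Let $k$ be the least number for which some $\psi=\sum_{j\in J}w_j\alpha_j$ with $|J|=k$ changes sign $k$ times. We may take $t_0<\dots<t_k$ in $\Lambda$ with $(-1)^i\psi(t_i)>0$.

Fix $i$ and let $P(s)=(-1)^{i-1}\int_0^se^{-\mu\sigma}\psi(\sigma)\,d\sigma$. Then $P'(t_{i-1})>0>P'(t_i)$. So there is a level $\ell$ with
\[
\max\{P(t_{i-1}),P(t_i)\}<\ell<\max_{[t_{i-1},t_i]}P .
\]
Let $(a,b)$ be a component of $\{P>\ell\}\cap(t_{i-1},t_i)$. Then $P(a)=P(b)=\ell$, and integration by parts gives
\[
\int_a^be^{-\lambda s}P'(s)\,ds=\lambda\int_a^be^{-\lambda s}(P(s)-\ell)\,ds>0 .
\]
Take $I_i=(a',b)$ with $a'$ slightly larger than $a$. Then $\int_{I_i}e^{-\lambda s}P'>0$, while $\int_{I_i}P'=\ell-P(a')<0$. In other words,
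\begin{equation}\label{alt}
(-1)^i(w^TA)_i>0>(-1)^i(w^TB)_i,\qquad i=1,\dots,k .
\end{equation}

The matrix $A$ is invertible. Otherwise $w^TA=\tilde w^TA$ for some $\tilde w$ with a zero entry. For $k=1$ this contradicts \eqref{alt}. For $k>1$, \eqref{alt} shows that $\sum\tilde w_j\alpha_j$, a combination of $k-1$ profiles, changes sign $k-1$ times, against the minimality of $k$. In the same way $B$ is invertible.

Choose $j$ with $w_j\ne0$. Replacing row $j$ of $A$ by $w^TA$ multiplies the determinant by $w_j$. Expand along that row, and do the same for $B$. The complementary minors are integrals of the determinant of $(\alpha_l)_{l\in J\setminus\{j\}}$, at ordered points, against positive weights. (They equal $1$ if $k=1$.) By minimality of $k$ and Lemma \ref{GK}, those of $A$ and of $B$ together are all nonnegative or all nonpositive. So \eqref{alt} gives $(w_j\det A)(w_j\det B)\le0$, and invertibility makes the inequality strict.
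\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}.} By Theorem \ref{support} we may work with equilibrium pairs.

\smallskip
\emph{Claim 1. $(i)$ implies $(iii)$.}

For two equilibrium pairs, concavity of each $R_j$ gives the hypothesis of Proposition \ref{supply}. Hence $x\in X(\eta')$, and for each $j$ either $\eta_j=\eta_j'$ or $Q_j(x)=Q_j(y)$. In both cases $\eta_j'\in\partial R_j(Q_j(x))$.

\smallskip
\emph{Claim 2. $(i)$ implies $(iv)$.}

For $N\in\mathbb N$, let $P_N$ be the projection onto the cube $[-N,N]^n$. Consider the correspondence
\[
(\eta,q)\longmapsto P_N(\partial R(q))\times Q(X(\eta))
\]
on the product of this cube with a sufficiently large closed ball. The set $P_N(\partial R(q))$ is a product of nonempty compact intervals, and it has closed graph as a function of $q$. Lemma \ref{plans} and Kakutani's theorem give $\eta^N$ and $x^N\in X(\eta^N)$ with $\eta^N\in P_N(\partial R(Q(x^N)))$. If $\max_j|\eta_j^N|<N$ for some $N$, then $(x^N,\eta^N)$ is an equilibrium pair.

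Suppose this never happens. Along a subsequence every coordinate of $\eta^N$ converges in $[-\infty,+\infty]$, and the set $J$ of coordinates with infinite limit is nonempty. If $\eta_j^N\to+\infty$, then for large $N$ the function $R_j$ has a supergradient at $Q_j(x^N)$ that is at least $\eta_j^N$. As $R_j$ is finite and concave, this forces $Q_j(x^N)\to-\infty$. Likewise $\eta_j^N\to-\infty$ forces $Q_j(x^N)\to+\infty$.

Let $\tilde\eta^N$ equal $0$ on $J$ and $\eta^N$ off $J$, and take $y^N\in X(\tilde\eta^N)$. The sequence $Q(y^N)$ is bounded by Lemma \ref{plans}. For large $N$, the product $(\eta_j^N-\tilde\eta_j^N)(Q_j(x^N)-Q_j(y^N))$ is therefore negative for $j\in J$ and zero for $j\notin J$. This contradicts Proposition \ref{supply}.

\smallskip
For strictly convex costs $X(\eta')$ is a singleton, so $(iii)$ allows at most one equilibrium distribution. Hence $(i)$ implies $(ii)$, and each of $(ii)$ and $(iii)$ implies $(v)$. It remains to show that $(iv)$ and $(v)$ fail when \eqref{S} fails.

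Take $J$, $A$, $B$ and $I_i=(a_i,b_i)$ from Lemma \ref{reverse}. Put $\Omega=\bigcup I_i$ and $Z=[0,\bs]\setminus\Omega$. Let $\rho$ be a positive continuous function on $[0,\bs]$, to be chosen. For $w\in\R^n$ set $f_w=e^{-(\lambda+\mu)s}\,w\cdot\alpha$, and let $z_w$ be the Lipschitz function with
\begin{equation}\label{dir}
-(z_w'/\rho)'=f_w\ \text{ on }\Omega,\qquad z_w=0\ \text{ on }Z .
\end{equation}
Define an $n\times n$ matrix $M$ by $Mw=Q(e^{-\mu s}z_w)$.

\smallskip
\emph{Claim 3. There are $\rho$ and $D=\operatorname{diag}(r_1,\dots,r_n)$, with all $r_j>0$, such that $\Id+DM$ is singular.}

Choose $\rho$ with $\int_{I_i}\rho=4$ for each $i$, and put $m_i(s)=\int_{a_i}^s\rho$. The Green function of \eqref{dir} on $I_i$ is
\[
g_i(s,\sigma)=\tfrac14\,m_i(\min\{s,\sigma\})\,\big(4-m_i(\max\{s,\sigma\})\big)\in[0,1].
\]
Thus
\[
M=\sum_{i=1}^k\int_{I_i}\int_{I_i}e^{-\mu s}\alpha(s)\,g_i(s,\sigma)\,e^{-(\lambda+\mu)\sigma}\alpha(\sigma)^T\,d\sigma\,ds .
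\]
Let the mass of $\rho$ on each $I_i$ concentrate in equal parts at the two endpoints. Then $g_i\to1$ pointwise on $I_i\times I_i$. So the principal submatrix $M_J$ tends to $AB^T$, whose determinant is negative. Fix $\rho$ with $\det M_J<0$.

If $r_j=r$ on $J$ and $r_j=0$ off $J$, then $\det(\Id+DM)=\det(\Id+rM_J)<0$ for large $r$. The determinant stays negative when the zero entries are made small and positive. Replacing $D$ by $tD$, for a suitable $t\in(0,1)$, makes it vanish.

\smallskip
From now on fix such $\rho$ and $D$, and put $\beta_1(s)=e^{(\lambda+2\mu)s}/(2\rho(s))$. For a plan $y=e^{-\mu s}z$ we have $y'+\mu y=e^{-\mu s}z'$, and hence
\[
e^{-\lambda s}\beta_1\,(y'+\mu y)^2=(z')^2/(2\rho).
\]

\emph{Claim 4. $(iv)$ fails.}

Let $C_0(0)=0$ and $C_0=+\infty$ elsewhere. Let $c_1(s,K,u)=\beta_1(s)u^2$ if $s\in\Omega$ or $K=0$, and $c_1=+\infty$ otherwise. Assumptions \ref{ass2} hold. Since $Z$ is a finite union of nondegenerate closed intervals, plans of finite cost vanish on $Z$. For them
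\[
\Phi_\eta(e^{-\mu s}z)=\int_\Omega\Big(\frac{(z')^2}{2\rho}-f_\eta z\Big)ds .
\]
So $X(\eta)=\{e^{-\mu s}z_\eta\}$, with output $M\eta$. Take $R_j(q)=\gamma_jq-r_jq^2/2$, with $\gamma\in\R^n$ outside the range of $\Id+DM$. Then \eqref{pair} reads $(\Id+DM)\eta=\gamma$, which has no solution.

\smallskip
\emph{Claim 5. $(v)$ fails.}

Take $w\ne0$ with $w=-DMw$. In particular $Mw\ne0$. Put
\[
\bar z(s)=\operatorname{dist}(s,Z),\qquad x_t=e^{-\mu s}(\bar z+tz_w),\qquad \bar Q=Q(x_0).
\]
Since $z_w$ is Lipschitz and vanishes on $Z$, we have $x_t\ge0$ for small $|t|$. The outputs $Q(x_t)=\bar Q+tMw$ are distinct.

Choose $\bar\eta$ with $\bar\eta_j>r_j|\bar Q_j|$, and set $R_j(q)=(\bar\eta_j+r_j\bar Q_j)q-r_jq^2/2$. Then
\[
\nabla R(Q(x_t))=\bar\eta-tDMw=\bar\eta+tw .
\]
We now choose costs for which $x_t\in X(\bar\eta+tw)$.

Let $\nu$ be the sum of Lebesgue measure on $Z$, unit masses at all the points $a_i$ and $b_i$, and a mass $L>0$ at $\bs$. Thus $\nu$ is carried by $Z$. Define the signed measure $\kappa=\nu+f_{\bar\eta}\,ds$, and set
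\[
\beta_0=1,\qquad q_0=\kappa([0,\bs]),\qquad q_1(s)=e^{(\lambda+\mu)s}\Big(\kappa([s,\bs])-\frac{\bar z'(s)}{\rho(s)}\Big),
\]
with $\bar z'=0$ at the finitely many corners of $\bar z$. For large $L$, both $q_0$ and $q_1$ are positive, so the data have the form \eqref{lq}.

Since $\int z\,d\kappa=\kappa([0,\bs])z(0)+\int_0^\bs\kappa([s,\bs])z'(s)\,ds$, every plan $e^{-\mu s}z\ge0$ satisfies
\[
\Phi_{\bar\eta+tw}(e^{-\mu s}z)=z(0)^2+\int_0^\bs\frac{(z'-\bar z')^2}{2\rho}\,ds+\int z\,d\nu-t\int_0^\bs f_wz\,ds+\text{const}.
\]
For such a plan of finite cost, write $z=\bar z+tz_w+h$. On $Z$ we have $h=z\ge0$. Expand, drop the squares of $h(0)$ and $h'$, and integrate by parts on each $I_i$ using \eqref{dir}. This gives
\begin{align*}
\Phi_{\bar\eta+tw}(e^{-\mu s}z)-\Phi_{\bar\eta+tw}(x_t)
&\ge\int h\,d\nu+t\Big(\sum_{i=1}^k\Big[\frac{z_w'}{\rho}\,h\Big]_{a_i+}^{b_i-}-\int_Zf_wh\,ds\Big)\\
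&\ge(1-C|t|)\int h\,d\nu ,
\end{align*}
where $C=\max\{\|z_w'/\rho\|_\infty,\|f_w\|_\infty\}$. The last expression is nonnegative for small $|t|$. So $(x_t,\bar\eta+tw)$ is an equilibrium pair for all small $|t|$. \hfill$\Box$

\section{Proofs of Section \ref{sec:app}}\label{appC}

\noindent\textbf{Proof of Theorem \ref{formula}.} By Lemma \ref{plans}, $X(\eta)$ consists of one plan $x=e^{-\mu s}z$. In view of Theorems \ref{support} and \ref{main}, it suffices to show that $x=F^+(\eta)$.

\smallskip
\emph{Step 1: the multiplier.} Let $m$ be Lebesgue measure on $[0,\bs]$ plus a unit mass at $0$. Describe a plan $y$ by the function $u$ equal to $y(0)$ at $0$ and to $y'+\mu y$ elsewhere. Write $c_\sigma=c(\sigma,\cdot)$ for $\sigma>0$ and $c_0=C_0$. Then
\[
e^{\mu s}y(s)=\int_{[0,s]}e^{\mu\sigma}u\,dm,\qquad Q^\lambda(y)=\int e^{-\lambda\sigma}\bar\alpha\,u\,dm .
\]

The constraint $e^{\mu s}y\ge0$ takes values in $C[0,\bs]$, and it satisfies Slater's condition by Assumptions \ref{ass3}. The multiplier theorem for convex programs \cite[\S8.3, Theorem 1]{Lu} therefore gives a finite measure $\nu\ge0$, with $\int z\,d\nu=0$, such that $x$ minimizes the objective minus $\int e^{\mu s}y\,d\nu$ with the sign constraint removed. Put $\ell(\sigma)=\nu([\sigma,\bs])$, which is nonnegative and nonincreasing. By Fubini's theorem this Lagrangian equals
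\[
\int e^{-\lambda\sigma}\big[c_\sigma(u)-\zeta(\sigma)u\big]\,dm,\qquad \zeta(\sigma)=\eta\cdot\bar\alpha(\sigma)+\ell(\sigma)e^{(\lambda+\mu)\sigma}.
\]

For any bounded Borel $\zeta$, the pointwise minimizer $\varphi_\sigma(\zeta(\sigma))$ is Lebesgue measurable, because $c$ is Borel and lower semicontinuous in $u$. Comparing it pointwise with the investment of a plan of finite cost, and using the growth bound, shows that it lies in $L^p(m)$ and has finite cost. Hence $G_r$ is well defined, and the investment of $x$ is $m$-a.e.\ the pointwise minimizer. Write
\[
h_r(\sigma)=e^{\mu\sigma}\varphi_\sigma\big(\eta\cdot\bar\alpha(\sigma)+re^{(\lambda+\mu)\sigma}\big),
\]
which is nondecreasing in $r$. We have shown that
\[
z(s)=\int_{[0,s]}h_{\ell(\sigma)}(\sigma)\,dm,\qquad G_r(s)=\int_{[0,s]}h_r(\sigma)\,dm .
\]

\emph{Step 2: eliminating the multiplier.} Add a point $0^-$ to the left of $[0,\bs]$, with $z(0^-)=G_r(0^-)=0$ and $(0^-,t]=[0,t]$. Fix $s\in[0,\bs]$. The expression in braces in \eqref{Fplus} is
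\[
H_r=\max_{t\in\{0^-\}\cup[0,\bs]}\big(G_r(s)-G_r(t)\big)\ge0 .
\]

For $r=\ell(s)$, the function $z-G_r$ is nondecreasing up to $s$ and nonincreasing afterwards. So $G_r(s)-G_r(t)\le z(s)-z(t)\le z(s)$ for every $t$. Thus $H_{\ell(s)}\le z(s)$.

It remains to prove that $H_r\ge z(s)$ for all $r\ge0$. We may assume $z(s)>0$. Recall that $\nu$ is carried by the zeros of $z$.

If $r\ge\ell(s)$, let $a$ be the last zero of $z$ before $s$, possibly $0^-$. Then $\ell=\ell(s)$ on $(a,s]$, and
\[
H_r\ge G_r(s)-G_r(a)\ge\int_{(a,s]}h_{\ell(s)}\,dm=z(s).
\]

If $r<\ell(s)$, then $\nu([s,\bs])>0$, so $z$ has a first zero $b$ after $s$. Then $\ell=\ell(s)$ on $[s,b]$, and
\[
H_r\ge G_r(s)-G_r(b)\ge-\int_{(s,b]}h_{\ell(s)}\,dm=z(s).
\]

Therefore $z(s)=\min_{r\ge0}H_r$. \hfill$\Box$

\end{document}
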